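# On the Share of Modalities That Multimodal VAEs Can Drop

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-based multimodal variational autoencoders (VAEs) encode a random subset of the modalities. This is widely held to loosen the ELBO by an amount that grows with every modality. We ask what share of the modalities can be dropped at no cost. For a large number of modalities that depend smoothly on a shared $d$-dimensional factor, the answer is exactly one half. Let each modality be kept with probability $\rho$, and put $r=(1-\rho)/\rho$. We prove that the smallest ELBO gap over all latent spaces, priors, encoders and modality-wise decoders tends to zero if $\rho\ge 1/2$, and to $\frac d2(r-1-\log r)$ otherwise. The MoPoE-VAE lies on this threshold. For the looser objective used in implementations, the limit is $\frac d2 r$. Neither limit depends on the amount of modality-specific variation. At every fixed rate $\rho>0$, all asymptotically optimal models learn the joint distribution, but those trained with the looser objective generate missing modalities with too little variation.

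## 1 Introduction

Multimodal VAEs learn a joint distribution over several data types and infer a representation from any subset of them. The MMVAE (Shi et al., 2019) and the MoPoE-VAE (Sutter et al., 2021) acquire this ability by reconstructing all modalities from a random subset. Daunhawer et al. (2022) singled out this sub-sampling as the common weakness of these models. They argued that it separates the ELBO from the log-evidence by a discrepancy that typically grows with each modality. They also predicted the same discrepancy for the ELBO of the mixture encoder and for its commonly implemented relaxation.

What share of the modalities can be dropped before the bound suffers? We answer this question in the limit of many modalities that are conditionally independent given a shared factor. The ELBO can be made tight if and only if each modality is kept with probability at least one half. The relaxation is loose at every rate below one. We compute the optimal gap of both objectives exactly, with lower bounds that place no restriction on the latent space or the networks.

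We also determine what the remaining gap costs. Every asymptotically optimal model converges to the data distribution, even if its bound stays loose. The relaxation does, however, force conditionally generated modalities to be under-dispersed, by a factor that we identify.

## 2 Related work

The MVAE (Wu and Goodman, 2018), MMVAE and MoPoE-VAE combine unimodal experts as a product, a mixture and a mixture of products. Daunhawer et al. (2022) placed them in one family, whose definition and notation we adopt. Their Theorem 1 asserts that the ELBO gap is at least an average $\Delta$ of conditional entropies. That inequality does not hold as stated (Section 4.3), and we do not use it.

Later work adds private latents (Palumbo et al., 2023), avoids sub-sampling (Vo and Valera, 2026), or obtains tightness from a second encoding that sees all modalities (Hirt et al., 2024). Wolff et al. (2022) show that cross-modal reconstruction can be maximized by ignoring variation within a class. Closest to our question, Yeo et al. (2026) require the modalities to be conditionally independent given the latent. They point out that small subsets need not provide this, and fit their prior only on subsets that omit at most one modality. We know of no earlier determination of the optimal gap in the many-modality limit, or of a threshold in the sub-sampling rate.

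Our construction rests on a classical fact: an estimator computed on a random half-sample fluctuates around the full-sample estimator as much as the latter fluctuates around the truth (see Hall, 2003). Hartigan (1969) already used the same $2^M-1$ subsets as the MoPoE-VAE. Related devices are the weighted likelihood bootstrap (Newton and Raftery, 1994), bagged posteriors (Huggins and Miller, 2019), and the topping up of mini-batch noise to the posterior covariance (Ahn et al., 2012). Our main contributions are the converses over all models and the description of all optimal models. Their proofs use Le Cam's methods of local approximation and contiguity (van der Vaart, 1998).

## 3 Multimodal VAEs, at different sub-sampling rates

**Table 1.** Limits of the optimal gaps as $M\to\infty$, in nats, with $r=(1-\rho)/\rho$. The first row is attained by the true model and its posterior. The other rows are proved in this work.

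| Mixture | Rate | Gap of $\mathcal L$ | Gap of $\mathcal L_{\mathcal S}$ |
|---|---|---|---|
| MVAE (no sub-sampling) | $\rho=1$ | $0$ | $0$ |
| | $1/2<\rho<1$ | $0$ | $\frac d2r$ |
| MoPoE-VAE | $\rho=1/2$ | $0$ | $\frac d2$ |
| | $0<\rho<1/2$ | $\frac d2(r-1-\log r)$ | $\frac d2r$ |
| MMVAE | $\rho\to0$ | $\infty$ | $\infty$ |

Let $X=(X_1,\dots,X_M)$ be discrete modalities with joint distribution $p(x)$. For a subset $A\subseteq\{1,\dots,M\}$, we write $X_A$ for the modalities in $A$ and $B$ for the complement of $A$. The Kullback–Leibler divergence is denoted by $D$.

### 3.1 The two objectives

**Definition 1.** A *mixture* $\mathcal S$ assigns probabilities $\omega_A$ to the non-empty subsets. A *model* consists of a prior $q(z)$ on a standard Borel space, an encoder $p_\theta(z\mid x_A)$ for each subset, and a decoder $q_\phi(x\mid z)=\prod_i q_\phi(x_i\mid z)$. Put $p^{\mathcal S}_\theta(z\mid x)=\sum_A\omega_A\,p_\theta(z\mid x_A)$. With $A\sim\omega$ independent of $X$ and $Z\sim p_\theta(\cdot\mid X_A)$, define

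$$
\begin{aligned}
\mathcal L&=\mathbb E\log q_\phi(X\mid Z)-\mathbb E\,D\big(p^{\mathcal S}_\theta(z\mid X)\,\|\,q(z)\big),\\
\mathcal L_{\mathcal S}&=\mathbb E\log q_\phi(X\mid Z)-\mathbb E\,D\big(p_\theta(z\mid X_A)\,\|\,q(z)\big).
\end{aligned}
$$

The first objective is the ELBO of the mixture encoder. The second is the relaxation that takes the sum over subsets out of the divergence. They satisfy $\mathcal L_{\mathcal S}\le\mathcal L\le\mathbb E\log p(X)$.

**Definition 2.** The *gap* of a model is $\operatorname{gap}(\mathcal L)=\mathbb E\log p(X)-\mathcal L$. The *optimal gap* $\Gamma_M(\mathcal L)$ is its infimum over all models, for the given mixture. A sequence of models is *asymptotically optimal* if its gap is $\Gamma_M(\mathcal L)+o(1)$. The same definitions apply to $\mathcal L_{\mathcal S}$.

Every part of a model, including the latent space, may change with $M$.

### 3.2 The mixtures and the data

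**Definition 3.** The mixture with *rate* $\rho$ keeps each modality independently with probability $\rho$, conditioned on keeping at least one.

Rate $1/2$ is the uniform distribution over non-empty subsets, which is the mixture of the MoPoE-VAE. Rate $1$ gives the MVAE. The limit $\rho\to0$ at fixed $M$ gives the MMVAE.

**Assumption 1.** The modalities are independent given a shared factor $C$, with positive probabilities $p_i(x\mid c)$ on finite alphabets. There are constants $L,\kappa>0$ such that:

1. $C$ has a continuous positive density $w$ on $\Theta\subset\mathbb R^d$, a finite union of disjoint compact convex sets with non-empty interiors.
2. Each function $\log p_i(x\mid\cdot)$ is $L$-Lipschitz on $\Theta$ and has continuous derivatives of orders one to three, bounded by $L$.
3. $\|p_i(\cdot\mid c)-p_i(\cdot\mid c')\|_1\ge\kappa|c-c'|$ for all $i,c,c'$.

This assumption is in force throughout. The components of $\Theta$ can represent a class label, and the position within a component a continuous attribute. The modalities may all be different. Their alphabet sizes and their modality-specific entropies $H(X_i\mid C)$ are unrestricted.

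## 4 Half of the modalities suffice for a tight ELBO

### 4.1 An intuition about the threshold

Consider scalar modalities $X_i=C+\varepsilon_i$ with standard normal noise. The posterior of $C$ is close to $\mathcal N(\bar X,1/M)$, where $\bar X$ is the mean of all modalities. For fixed data, the mean $\bar X_A$ of a random subset is approximately $\mathcal N(\bar X,r/M)$. Encoders $\mathcal N(\bar X_A,s/M)$ therefore mix to approximately

$$
\mathcal N\big(\bar X,(r+s)/M\big).
$$

If $r<1$, the choice $s=1-r$ reproduces the posterior, because sub-sampling supplies part of the randomness that the encoder needs anyway. If $r>1$, sub-sampling alone already supplies too much. The relaxation compares each component with the posterior separately, so it always pays $\frac M2\mathbb E(\bar X_A-\bar X)^2\approx r/2$.

This calculation concerns a single model. Another model could store the subset or individual modalities in its latent variable, or distort its prior and decoders. The next result shows that none of this helps.

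### 4.2 A formalization of the threshold

Let $\psi(\lambda)=\lambda-1-\log\lambda$ for $\lambda\ge1$, and $\psi(\lambda)=0$ for $\lambda\le1$.

**Theorem 1.** *For the mixture with rate $\rho\in(0,1)$ and $r=(1-\rho)/\rho$,*

$$
\lim_{M\to\infty}\Gamma_M(\mathcal L)=\frac d2\,\psi(r),
\qquad
\lim_{M\to\infty}\Gamma_M(\mathcal L_{\mathcal S})=\frac d2\,r .
$$

*In particular, $\Gamma_M(\mathcal L)\to0$ if and only if $\rho\ge1/2$. Both limits are attained with the true prior and decoders, and with encoders that are products of unimodal experts.*

The proof is in Appendix B.7. For the lower bounds, we first show that every model with a bounded gap locates $C$ to within order $M^{-1/2}$. We then compare the law of the score at this location under the data and under the decoder.

The next theorem describes what optimal models generate. Write $q_\phi(x)=\int q_\phi(x\mid z)\,q(dz)$ for unconditional generation, and $q_{\theta,\phi}(x_B\mid x_A)=\int q_\phi(x_B\mid z)\,p_\theta(dz\mid x_A)$ for conditional generation.

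**Theorem 2.** *Consider the mixture with rate $\rho\in(0,1)$.*

*(a) Every sequence of models that is asymptotically optimal for $\mathcal L$ or for $\mathcal L_{\mathcal S}$ satisfies $D(p(x)\,\|\,q_\phi(x))\to0$.*

*(b) Every sequence that is asymptotically optimal for $\mathcal L_{\mathcal S}$ satisfies*

$$
\liminf_{M\to\infty}\ \mathbb E\,D\big(p(x_B\mid X_A)\,\|\,q_{\theta,\phi}(x_B\mid X_A)\big)\ \ge\ \frac d2\,\psi\!\left(\frac1{\rho(2-\rho)}\right)>0 .
$$

The proof is in Appendix B.8. The divergence in (a) concerns all $M$ modalities jointly and is not divided by $M$.

The defect in (b) is a lack of diversity. Consider the normalized score of the missing modalities at the maximum likelihood estimate from the observed ones. Its limit law is $\mathcal N(0,I)$ for real modalities and $\mathcal N(0,\rho(2-\rho)I)$ for generated ones. For the MoPoE-VAE, a quarter of this variance is lost.

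### 4.3 Implications of Theorem 1

We first apply the results to existing models.

**Corollary 1.** *For the MoPoE-VAE, $\Gamma_M(\mathcal L)\to0$ and $\Gamma_M(\mathcal L_{\mathcal S})\to d/2$. For the MMVAE, both optimal gaps tend to infinity.*

The proof is in Appendix B.9. The statement about the MoPoE-VAE conflicts with Theorem 1 of Daunhawer et al. (2022), which asserts

$$
\operatorname{gap}(\mathcal L_{\mathcal S})\ \ge\ \Delta:=\sum_A\omega_A\,H(X_B\mid X_A).
$$

For identically distributed modalities, $\Delta$ grows linearly in $M$. The assertion already fails for independent modalities, where a constant latent with decoders $p(x_i)$ has gap zero although $\Delta>0$. Their proof bounds $-\mathcal L_{\mathcal S}$ below by $\sum_A\omega_A\{H(X_A\mid Z_A)+I(X_A;Z_A)\}+\Delta$, where $Z_A$ is the encoding of $X_A$. The conclusion requires the sum to be at least $H(X)$, but it equals $H(X)-\Delta$. Their argument does show that $\Delta$ bounds the reconstruction loss from below.

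Next, we ask whether a different mixture can move the threshold.

**Theorem 3.** *Suppose that all modalities have the same Fisher information about $C$, as identically distributed modalities do.*

*(a) Let $\rho\in(0,1)$. Every sequence of mixtures with $\mathbb E|A|\le\rho M$ satisfies $\liminf\Gamma_M(\mathcal L)\ge\frac d2\psi\big(\frac{1-\rho}\rho\big)$.*

*(b) Let modality $i$ be kept independently with probability $\rho_i\in[\epsilon,1-\epsilon]$, conditioned on $A\neq\emptyset$, where $\epsilon>0$. Then $\Gamma_M(\mathcal L)\to0$ if and only if*

$$
\limsup_{M\to\infty}\frac1M\sum_{i=1}^M\frac1{\rho_i}\le2 .
$$

The proof is in Appendix B.9. By (a), a common rate is asymptotically the best use of a given average subset size. By (b), the quantity that must reach one half is the *harmonic* mean of the rates. For example, keeping half of the modalities at rate $0.9$ and the others at rate $0.3$ retains 60% on average. The harmonic mean is $0.45$, so the bound cannot become tight.

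## 5 Discussion

**Implications and scope.** In our setting, the cost of sub-sampling is governed by the dimension of what the modalities share. Their private variation plays no role. The conditional total correlation of $X$ given $Z$ is at most $\operatorname{gap}(\mathcal L)$. Hence the mixture latent of a MoPoE-VAE can asymptotically meet the conditional independence criterion of Yeo et al. (2026), although its typical subset omits half of the modalities.

**Model selection.** Values of $\mathcal L_{\mathcal S}$ at different rates should not be read as a ranking of generative models. The optimal values differ through the term $\frac d2r$, while the corresponding joint distributions are all asymptotically correct.

**Limitations.** The results concern population objectives as $M\to\infty$ with $d$ fixed, and we prove no rate of convergence. The lower bounds on the gaps hold for all restricted architectures. The upper bounds use non-Gaussian experts, and decoders that can model dependence within a modality. They therefore do not contradict the quality gap that Daunhawer et al. (2022) measured with at most five modalities and pixel-wise likelihoods. We do not treat importance weighting or a reweighted KL term. Finally, evaluating $\mathcal L$ requires a mixture density with $2^M-1$ components.

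## 6 Conclusion

We determined the limiting optimal gaps of both objectives for mixture-based multimodal VAEs with many modalities. The ELBO tolerates the loss of exactly half of the modalities, and its relaxation pays $(1-\rho)/(2\rho)$ nats per shared dimension. Optimal models learn the joint distribution under either objective, while the relaxation provably reduces conditional diversity. It remains open whether the tight value can be reached with an estimator of $\mathcal L$ that evaluates only a few subsets.

## A Definitions

The positive constants $k,K$ do not depend on $M$ and may change from line to line. The density of $\mathcal N(0,vI)$ is $\varphi_v$. Maximizers are chosen measurably.

**Scores.** Let $s_i(c)=\nabla_c\log p_i(X_i\mid c)$, and let $\mathcal I_i(c)$ be the Fisher information of modality $i$. Pinsker's inequality and Hoeffding's lemma give

$$
\kappa^2|c-c'|^2\le\|p_i(\cdot\mid c)-p_i(\cdot\mid c')\|_1^2\le2D\big(p_i(\cdot\mid c)\,\|\,p_i(\cdot\mid c')\big)\le L^2|c-c'|^2. \tag{1}
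$$

Hence $\kappa^2I\preceq\mathcal I_i\preceq L^2I$, and the $\mathcal I_i$ are uniformly Lipschitz. For deterministic weights $a_i\in[k,K]$ and a set $E$ of modalities, put

$$
F_{a,E}(c)=\sum_{i\in E}a_i\log p_i(X_i\mid c),\quad
G_{a,E}=\frac1{\sqrt M}\sum_{i\in E}a_is_i(C),\quad
J_{a,E}=\frac1M\sum_{i\in E}a_i\mathcal I_i(C).
$$

We omit $a$ if all weights are one, and omit $E$ if it contains all modalities. Let $\hat c_A$ maximize $F_A$ over $\Theta$.

**Mixtures.** A sequence of mixtures is *dense* if, for some $\delta>0$, the event $|A|<\delta M$ has exponentially small probability. On that event we set $J_A^{-1}=0$. Mixtures with rates bounded away from zero are dense. For them, conditioning on $A\ne\emptyset$ has an exponentially small effect in total variation, so we ignore it in statements about convergence in probability or in law.

**Three laws.**

- Under $P$, the pair $(C,X)$ is the data, $A\sim\omega$ is independent of it, and $Z\sim p_\theta(\cdot\mid X_A)$.
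- Under $Q$, the variables $A\sim\omega$ and $Z\sim q$ are independent, and $X\sim q_\phi(\cdot\mid Z)$.
- Under $Q'$, the pair $(A,Z)$ has its law under $P$, and $X\sim q_\phi(\cdot\mid Z)$.

Probabilities refer to $P$ unless stated otherwise. We put $\mathcal F=\sigma(A,X_A,Z)$. Definition 1 and the chain rule give

$$
\begin{aligned}
\operatorname{gap}(\mathcal L)&=D(P_{Z,X}\|Q_{Z,X})=D(P_Z\|Q_Z)+D(P_{Z,X}\|Q'_{Z,X}),\\
\operatorname{gap}(\mathcal L_{\mathcal S})&=D(P_{A,Z,X}\|Q)=D(P_{A,Z}\|Q_{A,Z})+D(P_{A,Z,X}\|Q').
\end{aligned}\tag{2}
$$

**Standard facts** (Dupuis and Ellis, 1997; van der Vaart, 1998).

- **(F1)** If $D(\alpha_M\|\beta_M)$ is bounded, then $\alpha_M$ is contiguous to $\beta_M$. That is, convergence to zero in probability and tightness pass from $\beta_M$ to $\alpha_M$. This follows from $\alpha(E)\log(1/\beta(E))\le D(\alpha\|\beta)+\log2$. In the other direction, $\beta_M$ is contiguous to $\alpha_M$ if $d\beta_M/d\alpha_M$ converges in law under $\alpha_M$ to a variable of mean one (Le Cam's first lemma).
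- **(F2)** If a statistic has limit laws $\alpha_\infty$ under $\alpha_M$ and $\beta_\infty$ under $\beta_M$, then $\liminf D(\alpha_M\|\beta_M)\ge D(\alpha_\infty\|\beta_\infty)$.
- **(F3)** $D(\alpha\|\beta)\ge\mathbb E_\alpha g-\log\mathbb E_\beta e^g$ for every $g\ge0$ with $\mathbb E_\beta e^g<\infty$.

**Conditional normality.** Let $\Sigma$ be a bounded random matrix within $o_P(1)$ of a $\mathcal G$-measurable one. We write $Y\mid\mathcal G\approx\mathcal N(0,\Sigma)$ if the bounded-Lipschitz distance between the conditional law of $Y$ and $\mathcal N(0,\Sigma)$ tends to zero in probability. This relation is unaffected by $o_P(1)$ changes of $Y$ or $\Sigma$.

By Lindeberg's theorem, the relation holds if, given $\mathcal G$, the vector $Y$ is a sum of independent centered terms bounded by $K/\sqrt M$, with total covariance $\Sigma+o_P(1)$. It implies that in any joint limit in law, $Y$ is $\mathcal N(0,\Sigma)$ given the limits of $\Sigma$ and of any $\mathcal G$-measurable variables.

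## B Proofs

### B.1 Local behavior of the likelihood

**Lemma 1.** *Let the $X_i$ be independent with arbitrary laws, and fix $E$. The Lipschitz constant on $\Theta$ of $M^{-1/2}(F_{a,E}-\mathbb EF_{a,E})$ has moments of every order bounded uniformly in $M$, in $E$ and in these laws.*

*Proof.* Let $g$ be this function minus its value at a fixed point. For each $c$, the quantities $g(c)$, $\nabla g(c)$ and $\nabla^2g(c)$ are sums of at most $M$ independent centered terms bounded by $K/\sqrt M$. Their moments are bounded by Hoeffding's inequality. Integrating over $c$ bounds $\mathbb E\|g\|_{W^{2,m}}^m$ for each $m$.

For $m>d$, Morrey's inequality on each component of $\Theta$ gives $\sup|g|+\sup|\nabla g|\le K\|g\|_{W^{2,m}}$. The left side controls the Lipschitz constant, because the components are convex and at positive distance from each other. ∎

The next lemma is a Bernstein–von Mises theorem with the moment bounds that we need.

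**Lemma 2.** *Let the mixtures be dense and let $w_0$ be continuous and positive on $\Theta$. In the coordinate $h=\sqrt M(c-C)$, let $\hat h$ maximize $F_{a,A}$, and let $\pi$ be the probability density proportional to $w_0e^{F_{a,A}}$, extended by zero outside $\Theta$. Then:*

*(a) $\hat h=J_{a,A}^{-1}G_{a,A}+o_P(1)$.*

*(b) $\pi$ differs from the density of $\mathcal N(J_{a,A}^{-1}G_{a,A},J_{a,A}^{-1})$ by $o_P(1)$, both uniformly and in $L^1$.*

*(c) There is $\xi\ge1$, with bounded moments of every order, such that $\sup\pi\le K\xi^d$, $\int|h|^4\pi\le K\xi^{d+4}$, and $-\log\pi(h)\le K(\xi^2+|h|^2)$ on the support of $\pi$.*

*Proof.* Put $\Phi(h)=F_{a,A}(C+h/\sqrt M)-F_{a,A}(C)$, and suppose first that $|A|\ge\delta M$. By (1), the mean of $\Phi(h)$ given $(A,C)$ lies between $-K|h|^2$ and $-k|h|^2$. The gradient of this mean is at most $K|h|$, again by (1), since $s_i(c)$ is bounded and centered under $p_i(\cdot\mid c)$. Let $\xi$ be one plus the Lipschitz constant of Lemma 1, applied given $(A,C)$. Then

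$$
-\xi|h|-K|h|^2\le\Phi(h)\le\xi|h|-k|h|^2. \tag{3}
$$

If $|A|<\delta M$, take $\xi=K\sqrt M$. Then (3) still holds and $\Phi$ is $\xi$-Lipschitz. The moments of $\xi$ remain bounded because this event is exponentially rare.

The boundary of $\Theta$ is a null set, so each fixed ball lies in the domain of $\Phi$ with probability tending to one. On this ball, Taylor's formula and Chebyshev's inequality give, uniformly,

$$
\Phi(h)=h^\top G_{a,A}-\tfrac12h^\top J_{a,A}h+o_P(1).
$$

Here $G_{a,A}$ is tight, and $kI\preceq J_{a,A}\preceq KI$ with probability tending to one. By (3), we have $|\hat h|\le\xi/k$, and outside a large ball $e^\Phi$ is small both uniformly and in integral. This proves (a) and (b).

For (c), note that $\Phi$ is $K\xi$-Lipschitz within distance one of $\hat h$, in the rescaled component that contains $\hat h$. By convexity, the points of this component within distance $1/\xi$ of $\hat h$ have volume at least $k\xi^{-d}$. Hence $\int e^\Phi\ge k\xi^{-d}e^{\Phi(\hat h)}$. Since $\Phi(\hat h)\ge0$,

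$$
\pi(h)\le K\xi^d\min\{1,e^{\xi|h|-k|h|^2}\}.
$$

This gives the first bound. Splitting the integral at $|h|=2\xi/k$ gives the second. The third follows from (3) and $\int e^\Phi\le Ke^{K\xi^2}$. ∎

### B.2 The sub-sampling noise

Call a mixture with independent rates $\rho_i\in[\epsilon,1-\epsilon]$ *balanced* if the rates are all equal or the functions $\mathcal I_i$ are all equal. Put $r_i=1/\rho_i-1$, $\bar r=M^{-1}\sum_ir_i$, and

$$
W=(\bar rMJ)^{-1/2}\sum_i\Big(1-\frac{\mathbf 1_{i\in A}}{\rho_i}\Big)s_i(C).
$$

For a common rate, $W=(rJ)^{-1/2}(G_B-rG_A)$. In that case, the next lemma shows that $W$ is asymptotically independent of the complete data, and also asymptotically independent of what the encoder sees.

**Lemma 3.** *(a) For balanced mixtures, $W\mid(C,X)\approx\mathcal N(0,I)$.*

*(b) For dense mixtures and any models, $Y_a:=G_{a,B}-J_{a,B}J_A^{-1}G_A$ satisfies*

$$
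Y_a\mid\mathcal F\approx\mathcal N\big(0,\ J_{a^2,B}+J_{a,B}J_A^{-1}J_{a,B}\big).
$$

*(c) For a common rate, $Y_1=(rJ)^{1/2}W+o_P(1)$ and $W\mid\mathcal F\approx\mathcal N(0,I)$.*

*Proof.* (a) Given $(C,X)$, the summands are independent and centered. Before multiplication by $(\bar rJ)^{-1/2}$, their total covariance is $M^{-1}\sum_ir_is_i(C)s_i(C)^\top=\bar rJ+o_P(1)$.

(b) Given $(A,X_A)$, the latent $Z$ is independent of $(C,X)$. The law of $C$ given $\mathcal F$ is therefore proportional to $we^{F_A}$. Lemma 2(a,b) yields

$$
\sqrt M(C-\hat c_A)\mid\mathcal F\approx\mathcal N(0,J_A^{-1}),\qquad J_A^{-1}G_A=\sqrt M(\hat c_A-C)+o_P(1).
$$

Given $(\mathcal F,C)$, the vector $G_A$ is fixed, and the modalities in $B$ are independent with laws $p_i(\cdot\mid C)$. Thus $G_{a,B}\mid(\mathcal F,C)\approx\mathcal N(0,J_{a^2,B})$. Evaluating the matrices at $\hat c_A$ instead of $C$ changes them by $o_P(1)$ and makes them $\mathcal F$-measurable. So, given $\mathcal F$, the two terms of $Y_a$ are asymptotically independent normal vectors, and their covariances add.

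(c) Substitute $J_A=\rho J+o_P(1)$ and $J_B=(1-\rho)J+o_P(1)$ in (b), and use $(1-\rho)+(1-\rho)^2/\rho=r$. ∎

### B.3 Upper bounds from products of experts

**Proposition 1.** *Consider balanced mixtures with $\bar r\to r$, and fix $\gamma>0$. Take the prior $w$, the decoders $p_i(\cdot\mid z)$, and the encoders*

$$
p_\theta(z\mid x_A)\propto\prod_{i\in A}p_i(x_i\mid z)^{\gamma/\rho_i},\qquad z\in\Theta .
$$

*With $v=r+1/\gamma$,*

$$
\limsup\operatorname{gap}(\mathcal L)\le\tfrac d2(v-1-\log v),\qquad
\limsup\operatorname{gap}(\mathcal L_{\mathcal S})\le\tfrac d2(v-1+\log\gamma).
$$

*Proof.* The generative model is exact. With $p(z\mid X)$ denoting the true posterior, the two gaps are the expectations of

$$
\log\frac{p^{\mathcal S}_\theta(Z\mid X)}{p(Z\mid X)}\qquad\text{and}\qquad\log\frac{p_\theta(Z\mid X_A)}{p(Z\mid X)}. \tag{4}
$$

These ratios are unchanged in the coordinate $u=J^{1/2}(h-J^{-1}G)$, where $h=\sqrt M(z-C)$. This change of coordinates does not depend on $A$.

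Lemma 2, applied to the full set of modalities, shows that the posterior density is $\varphi_1(u)+o_P(1)$ uniformly. For $a_i=\gamma/\rho_i$, we have $J_{a,A}=\gamma J+o_P(1)$ and $G_{a,A}=\gamma\big(G-(\bar rJ)^{1/2}W\big)$. So the encoder density is $\varphi_{1/\gamma}(u+\sqrt rW)+o_P(1)$, uniformly and in $L^1$.

The uniform error is at most $K\xi^d$, so its expectation tends to zero. We may therefore average over $A$ with $(C,X)$ fixed. The translates of $\varphi_{1/\gamma}$ are uniformly bounded and Lipschitz, so Lemma 3(a) shows that the mixture density is $\varphi_v(u)+o_P(1)$ uniformly.

Let $N_1,N_2$ be independent standard normal vectors and $u=\sqrt rN_1+\gamma^{-1/2}N_2$. The variables in (4) then converge in law to

$$
\log\frac{\varphi_v(u)}{\varphi_1(u)}\qquad\text{and}\qquad\log\frac{\varphi_{1/\gamma}(\gamma^{-1/2}N_2)}{\varphi_1(u)},
$$

whose means are the stated bounds. The positive parts of the variables in (4) are bounded in $L^2$ by Lemma 2(c), where the mixture density is at most $K\,\mathbb E[\xi^d\mid C,X]$. The reverse Fatou lemma completes the proof. ∎

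### B.4 A bounded gap locates the shared factor

**Lemma 4.** *Let the mixtures be dense and let $\operatorname{gap}(\mathcal L)$ be bounded. There is a function $\bar c=\bar c(Z)\in\Theta$ such that $\sqrt M(\bar c-C)$ is tight. Put $\sigma_i=s_i(\bar c)$ and $\eta=\sqrt M(\hat c_A-\bar c)$, and let a bar on a matrix $J$ denote evaluation at $\bar c$. Then*

$$
\frac1{\sqrt M}\sum_{i\in A}\sigma_i=\bar J_A\eta+o_P(1),\qquad
\frac1{\sqrt M}\sum_{i\in B}a_i\sigma_i=\bar J_{a,B}\,\eta+Y_a+o_P(1), \tag{5}
$$

$$
\frac1M\sum_ia_i^2\,\mathbb E_Q[\sigma_i\sigma_i^\top\mid Z]=\bar J_{a^2}+o_P(1). \tag{6}
$$

*If $\operatorname{gap}(\mathcal L_{\mathcal S})$ is bounded, (6) also holds with both sides restricted to $A$ or to $B$.*

*Proof.* Let $\bar c$ maximize $\bar F(c)=\mathbb E_Q[F(c)\mid Z]$. Let $\xi'$ be the Lipschitz constant of $M^{-1/2}(F-\bar F)$. Under $Q$, the modalities are independent given $Z$, so $\xi'$ is tight by Lemma 1. It is a function of $(Z,X)$, so it is tight under $P$ by (2) and (F1). With $\bar h=\sqrt M(\bar c-C)$, inequality (3) for the full set gives

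$$
0\le\bar F(\bar c)-\bar F(C)\le(\xi+\xi')|\bar h|-k|\bar h|^2 .
$$

Hence $\bar h$ is tight, and adding a bar changes each matrix $J$ by $o_P(1)$.

For $E=A$ or $E=B$, Taylor's formula gives $M^{-1/2}\sum_{i\in E}a_i\sigma_i=G_{a,E}-J_{a,E}\bar h+o_P(1)$. By Lemma 2(a), $\bar h=J_A^{-1}G_A-\eta+o_P(1)$, and $\eta$ is tight. This proves (5).

For (6), consider $M^{-1}\sum_ia_i^2\sigma_i\sigma_i^\top$. It differs from the left side of (6) by $o_Q(1)$, by Chebyshev's inequality given $Z$, and hence by $o_P(1)$. It differs from the right side by $o_P(1)$, as one sees by replacing $\bar c$ with $C$ and applying Chebyshev's inequality given $C$. For the restricted sums, condition also on $A$ and use the second line of (2). ∎

From now on, $m_i=\mathbb E_Q[\sigma_i\mid Z]$.

### B.5 The lower bound for $\mathcal L$

**Proposition 2.** *For dense mixtures and weights $a$, put*

$$
\Upsilon=J_{a^2}^{-1/2}\big(J_{a^2,B}+J_{a,B}J_A^{-1}J_{a,B}\big)J_{a^2}^{-1/2}.
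$$

*If $\liminf\mathbb E\operatorname{tr}\Upsilon\ge d\lambda$, then $\liminf\Gamma_M(\mathcal L)\ge\frac d2\psi(\lambda)$.*

*Proof.* We may assume that $\lambda>1$ and consider a subsequence of models with bounded gap. Define the function of $(Z,X)$

$$
T=(M\bar J_{a^2})^{-1/2}\sum_ia_i(\sigma_i-m_i).
$$

Under the decoder, given $Z$, this is a sum of independent centered terms. Its covariance $\Sigma=\Sigma(Z)$ is bounded, and $\Sigma\preceq(1+o_P(1))I$ by (6). Hence $T$ is tight under $Q$ and $Q'$, and by (F1) also under $P$.

Under $P$, (5) gives

$$
T=\mu+J_{a^2}^{-1/2}Y_a+o_P(1) \tag{7}
$$

for an $\mathcal F$-measurable vector $\mu$. This vector is tight because $T$ and $Y_a$ are.

Pass to a further subsequence on which these variables converge jointly in law, and keep the same letters for their limits. Let $P_\infty$ and $Q_\infty$ be the limit laws of $T$ under $P$ and $Q'$. Let $N$ be an independent standard normal vector. By Lemma 3(b), $P_\infty$ is the law of $\mu+\Upsilon^{1/2}N$. Since $Z$ has the same law under $P$ and $Q'$, the law $Q_\infty$ is that of $\Sigma^{1/2}N$ with $\Sigma\preceq I$. As $\Upsilon$ is bounded, its limit satisfies $\mathbb E\operatorname{tr}\Upsilon\ge d\lambda$.

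Apply (F3) with $g=\frac t2|T|^2$ and $t=1-1/\lambda$:

$$
\begin{aligned}
D(P_\infty\|Q_\infty)&\ge\tfrac t2\big(\mathbb E|\mu|^2+d\lambda\big)-\log\mathbb E\det(I-t\Sigma)^{-1/2}\\
&\ge\tfrac d2\big(t\lambda+\log(1-t)\big)=\tfrac d2\psi(\lambda).
\end{aligned}\tag{8}
$$

The claim follows from (2) and (F2). ∎

### B.6 The lower bound for $\mathcal L_{\mathcal S}$

**Proposition 3.** *For a common rate $\rho\in(0,1)$, $\liminf\Gamma_M(\mathcal L_{\mathcal S})\ge\frac d2r$.*

*Proof.* Consider a subsequence of models with bounded gap. Then $P_{A,Z,X}$ is contiguous to $Q$, and Lemma 4 applies.

*Step 1: the decoders nearly center the scores.* Consider $M^{-1}\sum_{i\in B}m_i^\top\sigma_i$. Under $Q$, the set $B$ is independent of $(Z,X)$. By Chebyshev's inequality given $Z$, the sum equals $(1-\rho)M^{-1}\sum_i|m_i|^2+o_Q(1)$. By contiguity, the same identity holds with error $o_P(1)$.

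Under $P$, given $(\mathcal F,C)$, the terms of the sum are independent and bounded, with means $O(|\bar c-C|)$. So the sum is $o_P(1)$, and therefore

$$
M^{-1}\textstyle\sum_i|m_i|^2=o_P(1). \tag{9}
$$

*Step 2: the limit laws.* Define

$$
U=(\rho M\bar J)^{-1/2}\sum_{i\in A}(\sigma_i-m_i),\qquad
V=\big((1-\rho)M\bar J\big)^{-1/2}\sum_{i\in B}(\sigma_i-m_i).
$$

By (6) and (9), under $Q'$ we have $(U,V)\mid(A,Z)\approx\mathcal N(0,I_{2d})$. Under $P$, (5) and Lemma 3(c) give

$$
V=\sqrt r\,U+\zeta+\sqrt{1+r}\,W+o_P(1), \tag{10}
$$

where $\zeta=((1-\rho)M\bar J)^{-1/2}\big(r\sum_{i\in A}m_i-\sum_{i\in B}m_i\big)$ is a function of $(A,Z)$. The vectors $U,V$ are tight under $Q$ and hence under $P$. By (10), $\zeta$ is tight under $P$, and therefore under $Q'$.

Along a further subsequence, let $P_\infty$ and $Q_\infty$ be the limit laws of $(\zeta,U,V)$ under $P$ and $Q'$. They give $\zeta$ the same law. Under $Q_\infty$, the pair $(U,V)$ is standard normal and independent of $\zeta$. Under $P_\infty$, equation (10) holds without error, and $W$ is standard normal and independent of $(\zeta,U)$ by Lemma 3(c).

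*Step 3: the divergence.* The chain rule gives

$$
D(P_\infty\|Q_\infty)=\mathbb E\,D\big(P_\infty(U\mid\zeta)\,\|\,\mathcal N(0,I)\big)+\tfrac12\mathbb E|\sqrt rU+\zeta|^2+\tfrac d2\big(r-\log(1+r)\big).
$$

Let $\nu_\zeta$ be the law with density proportional to $\varphi_1(u)e^{-|\sqrt ru+\zeta|^2/2}$. The integral of this function is $(1+r)^{-d/2}e^{-\rho|\zeta|^2/2}$. Hence

$$
D(P_\infty\|Q_\infty)=\tfrac d2r+\tfrac\rho2\mathbb E|\zeta|^2+\mathbb E\,D\big(P_\infty(U\mid\zeta)\,\|\,\nu_\zeta\big)\ \ge\ \tfrac d2r. \tag{11}
$$

The claim follows from (2) and (F2). ∎

### B.7 Proof of Theorem 1

For $a=1$, the bounded matrix $\Upsilon$ equals $rI+o_P(1)$. Propositions 2 and 3 give the two lower bounds.

For the upper bounds, use Proposition 1. For $\mathcal L_{\mathcal S}$, take $\gamma=1$. For $\mathcal L$ with $r<1$, take $\gamma=1/(1-r)$, so that $v=1$. For $\mathcal L$ with $r\ge1$, the bound tends to $\frac d2\psi(r)$ as $\gamma\to\infty$, and a diagonal sequence $\gamma_M$ attains this value. ∎

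### B.8 Proof of Theorem 2

We always have $D(p(x)\|q_\phi(x))\le\operatorname{gap}(\mathcal L)$. This settles (a) for $\mathcal L$ with $r\le1$. In the remaining cases, it suffices to show that every subsequence has a further subsequence on which the claims hold. We may thus use the limit laws of Appendices B.5 and B.6.

*Step 1: the equality cases.* Let $\Xi=T$, with $a=1$, for the objective $\mathcal L$. Let $\Xi=(\zeta,U,V)$ for $\mathcal L_{\mathcal S}$. Asymptotic optimality forces equality in (8) or (11). It also forces the first summand on the right of (2) to tend to zero. By Pinsker's inequality, $\Xi$ then has the limit law $Q_\infty$ under $Q$ as well. Put $f=\log(dP_\infty/dQ_\infty)$.

- For $\mathcal L$, equality gives $\mu=0$ and $\Sigma=I$. So $T=\sqrt rW$ in the limit under $P$, by (7), and $f=\log(\varphi_r(T)/\varphi_1(T))$.
- For $\mathcal L_{\mathcal S}$, equality gives $\zeta=0$ and $U\sim\mathcal N(0,\rho I)$ under $P_\infty$. With $W=\sqrt\rho\,(V-\sqrt rU)$, a direct calculation gives

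$$
f=\sqrt{r(1+r)}\;U^\top W+\tfrac r2|W|^2. \tag{12}
$$

In both cases $f$ is continuous in $\Xi$, and $\mathbb E_{P_\infty}e^{-f}=1$.

*Step 2: the full likelihood ratio.* Let $\Lambda_M=\log(dP/dQ)$, computed on $(Z,X)$ for $\mathcal L$ and on $(A,Z,X)$ for $\mathcal L_{\mathcal S}$. Let $\Lambda'_M=\log(p(X)/q_\phi(X))$. Both variables have bounded means, and both $e^{-\Lambda_M}$ and $e^{-\Lambda'_M}$ have mean at most one. So both variables are tight and have uniformly integrable negative parts. Pass to a joint limit $(\Xi,W,\Lambda,\Lambda')$ under $P$.

For bounded continuous $\chi\ge0$, we have $\mathbb E[e^{-\Lambda_M}\chi(\Xi)]\le\mathbb E_Q\chi(\Xi)$. Fatou's lemma carries this inequality to the limit. Taking $\chi=\min(e^f,n)$ and letting $n\to\infty$ gives $\mathbb Ee^{f-\Lambda}\le1$. Fatou's lemma also gives $\mathbb E\Lambda\le\lim\mathbb E\Lambda_M=\mathbb Ef$. Thus

$$
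1\ge\mathbb Ee^{f-\Lambda}\ge e^{\mathbb E(f-\Lambda)}\ge1,
$$

and strict convexity yields $\Lambda=f$ almost surely. Since now $\mathbb E\Lambda_M\to\mathbb E\Lambda$, the sequence $\Lambda_M$ is uniformly integrable.

*Step 3: proof of (a).* By Lemma 3(a), $W$ is independent of $\Lambda'$. We claim that $\mathbb Ee^{\Lambda'}\le1$.

For $\mathcal L$, the variable $e^{\Lambda'_M-\Lambda_M}$ is the density ratio of the model's posterior to the mixture encoder. Its mean given $X$ is at most one, so $\mathbb Ee^{\Lambda'-f}\le1$. Here $f$ is a function of $W$ with $\mathbb Ee^{-f}=1$. The claim follows by independence.

For $\mathcal L_{\mathcal S}$, the same variable is the density ratio of the model's posterior to $p_\theta(\cdot\mid X_A)$. Its mean given $(A,C,X)$ is at most one. Since $W$ is a function of $(A,C,X)$, in the limit

$$
\mathbb E[\chi(W)e^{\Lambda'-f}]\le\mathbb E\chi(W)
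$$

for all bounded continuous $\chi\ge0$. Choose $\chi$ supported in $|W|\le\epsilon$ with $\mathbb E\chi(W)=1$. Reweighting by $\chi(W)$ preserves the laws of $U$ and of $\Lambda'$, because each is independent of $W$. By (12), $f$ tends to zero in probability under the reweighted law as $\epsilon\to0$. Fatou's lemma gives the claim.

We also have $\mathbb Ee^{-\Lambda'}\le1$. Hence $\mathbb E\cosh\Lambda'\le1$, so $\Lambda'=0$. Finally, Jensen's inequality gives $\Lambda'_M\le\mathbb E[\Lambda_M\mid X]$, so $\Lambda'_M$ is uniformly integrable. Therefore $D(p(x)\|q_\phi(x))=\mathbb E\Lambda'_M\to0$.

*Step 4: proof of (b).* Let $R$ be the law under which $(A,X_A,Z)$ is distributed as under $P$ and $X_B\sim q_\phi(\cdot\mid Z)$. The quantity in (b) is $D(P_{A,X}\|R_{A,X})$.

The divergence $D(R\|Q)=D(P_{A,X_A,Z}\|Q_{A,X_A,Z})$ is bounded, so $R$ is contiguous to $Q$. By Step 2 and Le Cam's first lemma, $Q$ is contiguous to $P_{A,Z,X}$. Hence $R$ is contiguous to $P_{A,Z,X}$.

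Let $\hat J$ denote $J$ evaluated at $\hat c_A$, and consider the function of $(A,X)$

$$
W^\circ=(rM\hat J)^{-1/2}\sum_{i\in B}s_i(\hat c_A).
$$

The expansion (5), with $\hat c_A$ in place of $\bar c$, gives $W^\circ=W+o_P(1)$. So $W^\circ$ tends in law to $\mathcal N(0,I)$ under $P$.

By (10) and Step 1, $W^\circ-\sqrt\rho\,(V-\sqrt rU)$ tends to zero under $P$, and hence under $R$. Under $R$, the vector $U$ has the same law as under $P$, with limit $\mathcal N(0,\rho I)$. Moreover, $V\mid\mathcal F\approx\mathcal N(0,I)$ under $R$, because its conditional law is the same as under $Q'$. So under $R$, the limit law of $W^\circ$ is centered normal with covariance $\rho(1+r\rho)I=\rho(2-\rho)I$. Part (b) now follows from (F2). ∎

### B.9 Proofs of Corollary 1 and Theorem 3

For an arbitrary mixture and small $\delta>0$, put $A^+=A\cup\{1,\dots,\lceil\delta M\rceil\}$. Give $A^+$ the encoder $\sum_AP(A\mid A^+)\,p_\theta(z\mid x_A)$. This leaves the mixture encoder unchanged, and hence also $\mathcal L$. The enlarged mixtures are dense, and every lower bound on their optimal gap $\Gamma_M(\mathcal L)$ applies to the original mixtures.

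*Corollary 1.* The claims for the MoPoE-VAE are Theorem 1 with $r=1$. For the MMVAE, $|A^+|\le2\delta M$ for large $M$. For the enlarged mixture, $J_A\preceq2\delta L^2I$ and $J_B\succeq\frac{\kappa^2}2I$. With $a=1$, this gives $\Upsilon\succeq(k/\delta)I$, where $k$ does not depend on $\delta$. Apply Proposition 2, let $\delta\to0$, and use $\Gamma_M(\mathcal L_{\mathcal S})\ge\Gamma_M(\mathcal L)$. ∎

*Theorem 3(a).* With equal Fisher information and $a=1$, the enlarged mixture has $\Upsilon=(M/|A^+|-1)I$. Jensen's inequality gives $\mathbb E[M/|A^+|]\ge(\rho+\delta+1/M)^{-1}$. Apply Proposition 2 and let $\delta\to0$.

*Theorem 3(b).* The stated condition is $\limsup\bar r\le1$. If it holds, every subsequence has a further subsequence with $\bar r\to r\le1$. On that subsequence $\Gamma_M(\mathcal L)\to0$, by Proposition 1 with the choices of $\gamma$ in Appendix B.7.

Otherwise, pass to a subsequence with $\bar r\to r>1$, and use the weights $a_i=r_i$. Let $\langle\cdot\rangle$ denote the average over $i$, and put $b=\langle\rho_ir_i^2\rangle$. The identities $(1-\rho_i)r_i=\rho_ir_i^2$ and $\rho_ir_i^2-\rho_i=r_i-1$ give $\Upsilon=\lambda_MI+o_P(1)$, where

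$$
\lambda_M=\frac{\langle(1-\rho_i)r_i^2\rangle+b^2/\langle\rho_i\rangle}{\langle r_i^2\rangle}
=1+\frac{b\,(\bar r-1)}{\langle\rho_i\rangle\langle r_i^2\rangle}.
$$

The rates lie in $[\epsilon,1-\epsilon]$, so $\liminf\lambda_M>1$. By Proposition 2, $\Gamma_M(\mathcal L)$ stays bounded away from zero along this subsequence. ∎
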